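\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sub}{\textup{(Sub)}}
\newcommand{\Com}{\textup{(Com)}}

\begin{document}

\title{Upstream Mergers with a Monopoly Retailer:\\ The Exact Implications of Downstream\\ Complements and Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When suppliers bargain efficiently with a monopoly retailer, the effect of a merger depends on the retailer's maximal profit from each portfolio of products. I determine exactly which profit functions can arise, for any number of products and any positive unit costs, when demand is differentiable, downward sloping and invertible and optimal prices are unique and interior. Strict gross substitutes generate exactly the strictly fractionally subadditive functions. With below-cost pricing allowed, strict gross complements generate exactly the strictly increasing functions under which every multiproduct portfolio earns more than the sum of its products' stand-alone profits. Requiring a quasilinear representative consumer adds no restriction. Under Nash-in-Nash bargaining over two-part tariffs, the characterisation gives the exact range of the proportional change in fees for every merger. In particular, with three or more products, a merger between suppliers of gross complements can raise fees by any factor even if the retailer carries no one else's products.
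\end{abstract}

\noindent Keywords: Upstream Mergers, Complements and Substitutes, Bargaining, Loss Leaders.

\noindent \textit{JEL} classifications: C78, D42, L13, L40.

\section{Introduction}

Suppose an antitrust authority reviews a merger between suppliers of a monopoly retailer. It knows that all the retailer's products are gross substitutes, or that all are gross complements. What can it infer about the fees the merged firm will negotiate?

With efficient contracts, fees are determined by the retailer's maximal profit $\Pi^*(S)$ from each portfolio $S$, so the question is what demand relationships imply about $\Pi^*$. \citet[Proposition 2]{ide} gives a partial answer. With two products, a merger of substitutes raises fees and a merger of complements lowers them. With a third product, he shows by example that either prediction can fail. This leaves open which restrictions survive and how large the failures can be. Since the demand system in his proof has asymmetric cross-price effects, it also leaves open what quasilinear utility maximisation would add.

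This paper answers these questions. I consider any number $n\ge2$ of products with positive unit costs. Demand is \emph{regular}: it is differentiable, downward sloping and invertible, and every portfolio has a unique, interior optimum. The retailer may price below cost. The main result, Proposition \ref{prop:main}, lists all the functions $\Pi^*$ that can arise.

With strict gross substitutes, they are the \emph{strictly fractionally subadditive} functions. These are the functions for which the profit of each portfolio can be divided among its products so that any other nonempty portfolio earns more than its products were assigned. With strict gross complements, there are just two restrictions. Profit is strictly increasing in the portfolio, and a multiproduct portfolio earns more than the sum of its products' stand-alone profits. In both cases, every admissible function is matched exactly, at all portfolios at once, by the smooth demand of a quasilinear representative consumer.

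Under Nash-in-Nash bargaining over two-part tariffs, this has three implications. First, it gives sharp bounds. If $k$ suppliers merge and some product remains outside the merger, the ratio of post-merger to pre-merger fees can be any number in $(1/k,\infty)$ and no other. The range is the same for substitutes and for complements.

Second, when no product remains outside, the two cases differ. A merger of substitutes must raise fees. A merger of complements, however, need not lower them. Once $n\ge3$ it can raise them by any factor, even if there are only two suppliers. With complements, therefore, the conventional prediction can fail without any third-party product.

Third, the sign of one merger's effect says nothing about another's. With $n\ge3$ single-product suppliers, every pattern of signs across the $\binom n2$ possible two-firm mergers occurs under substitutes, and every pattern occurs under complements.

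\subsection{Related Literature}

The closest work is \citet{ide}, whose model and question I adopt. Both halves of his Proposition 2 follow from the results below. He also gives a sufficient condition on inverse demands for $\Pi^*$ to be supermodular, a direction I do not pursue. The prediction that mergers of substitutes strengthen suppliers and mergers of complements weaken them goes back to \citet{horn} and \citet{inderst}. \citet{obrien} claim that gross substitutes are substitutes in the retailer's profit for any $n$, which Ide's example refutes. Proposition \ref{prop:main} identifies the property that is true in its place. \citet{vistnes} and \citet{dafny} explain how hospitals in different markets can be substitutes for an insurer. These papers exhibit particular mechanisms, whereas I describe the whole set of possible outcomes.

Fractionally subadditive functions, also called XOS functions, are familiar from combinatorial auctions \citep{lehmann,feige}. In assortment optimisation with fixed prices, \citet[Lemma 8]{udwani} observes that substitutable choice makes optimal revenue monotone and subadditive. My necessity arguments are elementary extensions of this observation and of Ide's two-product proof. The contribution is the converse. The form of the question follows \citet{shapley}, who characterise the cooperative games generated by exchange economies.

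The constructions borrow two ideas. One is to use equal-revenue demand curves and consumers who operate on widely separated price scales, as in the lower bounds of \citet{briest} and \citet{hart}. The other is that pricing below cost can be very valuable when consumers want fixed baskets \citep{balcan}. I use these devices to control the optimal profit of every portfolio separately.

\section{A Simple Model}\label{sec:simple}

I begin with a numerical example that shows why gross complementarity implies so little.

\subsection{The Setting}

\textit{Setup.---} There are three products, each with unit cost $1$. One supplier owns products 1 and 2, and another owns product 3. The retailer chooses margins $m_i=p_i-1$. There are four groups of consumers, each of unit mass. Each group wants one basket, and buys it if all its items are stocked and the total margin on it is at most the group's value net of cost:
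\begin{center}
\begin{tabular}{clc}
Group & Basket & Net value\\ \hline
$a$ & one unit of product 2 & 2\\
$b$ & one unit each of products 1 and 2 & 1\\
$c$ & one unit of product 3 & 1\\
$d$ & four units of product 1 and one of product 3 & 0
\end{tabular}
\end{center}
Raising a price never raises any demand, so the products are weak gross complements. Group $d$ consists of \emph{cherry-pickers}, who buy only when the retailer makes no profit on them.

\medskip
\noindent\textit{Payoffs.---} With two products or fewer, the retailer extracts the whole net value of every group it can serve. In particular $\Pi^*(\{3\})=1$ and $\Pi^*(\{1,2\})=3$. The latter requires $(m_1,m_2)=(-1,2)$, so product 1 is a loss leader.

Now suppose all three products are stocked. If $m_3>1$, group $c$ does not buy and profit is at most $3$. If $m_3\le1$, let $y=\max\{0,-m_1\}$. Groups $a$ and $b$ together yield at most $2+y$, group $c$ at most $1$, and group $d$ at most $\min\{0,1-4y\}$. The sum is at most $13/4$, which is attained at $m=(-1/4,5/4,1)$. Hence $\Pi^*(\{1,2,3\})=13/4$.

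\subsection{A Merger of Complements Can Raise Fees without Third-Party Products}

Each supplier receives a share $1-\beta$ of the profit the retailer would lose without it. Before the merger, total fees are $(1-\beta)(9/4+1/4)$. Afterwards they are $(1-\beta)\,13/4$, which is 30\% higher.

The reason is that stocking product 3 raises the demand for product 1, which the retailer sells at a loss. Product 3 earns a profit of its own, but it attracts the cherry-pickers and so spoils the pricing strategy that made products 1 and 2 valuable together. The two suppliers thus offer partly incompatible ways of making money. The next section shows that this mechanism can make the pricing strategies of all portfolios mutually incompatible.

\section{The General Result}

\subsection{The Model}

\textit{Setup.---} The set of products is $N=\{1,\dots,n\}$, with $n\ge2$ and unit costs $c_i>0$. A \emph{demand system} consists of choke prices $\bar p_i>c_i$ and a continuously differentiable map $D:\prod_i[0,\bar p_i]\to\R^n_+$ with $D_i(p)=0$ whenever $p_i=\bar p_i$. Not stocking a product is equivalent to charging its choke price. The retailer's profit from the portfolio $S\subseteq N$, before fees, is
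\[
\Pi^*(S)=\max\big\{(p-c)\cdot D(p)\ :\ p_j=\bar p_j\text{ for all }j\notin S\big\}.
\]

\begin{defn} A demand system
\begin{itemize}
\item is \emph{regular} if $\partial D_i/\partial p_i<0$ whenever $p_i<\bar p_i$, the map $D$ is one-to-one, and each portfolio $S$ has a unique optimal price vector $p^S$, which satisfies $0<p^S_i<\bar p_i$ for $i\in S$;
\item has \emph{strict gross substitutes} if $\partial D_i/\partial p_j>0$ whenever $i\ne j$, $p_i<\bar p_i$ and $p_j<\bar p_j$, and \emph{strict gross complements} if instead $\partial D_i/\partial p_j<0$ at all such prices;
\item is \emph{integrable} if $D=-\nabla V$ for a $C^\infty$ function $V$ with positive definite Hessian.
\end{itemize}
\end{defn}

Regularity formalises the standing assumptions of \citet{ide}. Integrability is an extra requirement, which says that demand comes from a quasilinear representative consumer. Indeed, $u(q)=\min_p\{V(p)+p\cdot q\}$ is concave and nondecreasing, and $u(q)-p\cdot q\le V(p)$ with equality at $q=D(p)$.

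\medskip
\noindent\textit{Negotiated Fees.---} Suppliers own disjoint, nonempty sets of products. Each bargains with the retailer over two-part tariffs on an all-or-nothing basis. The protocol is Nash-in-Nash, and the retailer's weight $\beta\in(0,1)$ does not depend on ownership. Following \citet{obrien} and \citet{ide}, I set wholesale prices at cost, so the owner of a set $A$ receives the fee $(1-\beta)[\Pi^*(N)-\Pi^*(N\setminus A)]$. If $k\ge2$ suppliers with sets $A_1,\dots,A_k$ merge and $A=\bigcup_jA_j$, the ratio of their post-merger to pre-merger fees is\footnote{The ratio does not depend on $\beta$. If $\beta\ge1-1/n$, the fees of any group of suppliers sum to no more than the profit lost by dropping them all. So the results below do not rely on fees that the retailer would prefer to refuse.}
\begin{equation}\label{eq:rho}
\rho=\frac{\Pi^*(N)-\Pi^*(N\setminus A)}{\sum_{j=1}^k\big[\Pi^*(N)-\Pi^*(N\setminus A_j)\big]}.
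\end{equation}

\subsection{Main Results}

Let $f:2^N\to\R$ satisfy $f(\emptyset)=0$. For $a\in\R^n$, write $a(T)=\sum_{i\in T}a_i$. Consider two conditions, the first of which I call strict fractional subadditivity.
\begin{description}
\item[\Sub] For every nonempty $S$ there is $a^S\in\R^n_+$, equal to zero outside $S$, such that $a^S(S)=f(S)$ and $a^S(T)<f(T)$ for every nonempty $T\ne S$.
\item[\Com] $f(T)<f(S)$ whenever $T\subsetneq S$, and $f(S)>\sum_{i\in S}f(\{i\})$ whenever $|S|\ge2$.
\end{description}

\begin{prop}\label{prop:main}
Fix $n\ge2$, positive unit costs, and $f:2^N\to\R$ with $f(\emptyset)=0$.
\begin{enumerate}
\item[(i)] There is a regular demand system with strict gross substitutes and $\Pi^*=f$ if and only if $f$ satisfies \Sub.
\item[(ii)] There is a regular demand system with strict gross complements and $\Pi^*=f$ if and only if $f$ satisfies \Com.
\end{enumerate}
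In both cases the demand system can be chosen to be integrable.
\end{prop}

\begin{proof} See Appendix A.1. \end{proof}

When $n=2$, the conditions say that $f$ is strictly increasing and that $f(N)$ is below, or above, $f(\{1\})+f(\{2\})$. This gives Ide's two-product result and its converse.

To prove sufficiency, I create one group of consumers for each portfolio $T$, worth about $f(T)$ at suitable prices. The difficulty is to stop a retailer with a large portfolio from earning money from several groups at once. With substitutes, each group operates on its own price scale. A price low enough for one group diverts all higher groups to purchases that give them a large surplus and the retailer almost nothing. With complements, each multiproduct group is profitable only with a loss leader, and cherry-pickers punish any attempt to combine that loss leader with the sale of a further product, as in Section \ref{sec:simple}. Both constructions are approximate and nonsmooth. A final step makes them regular and exact.

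\begin{rem}\label{rem:loss}
Below-cost pricing is essential for part (ii). Let $S$ and $T$ be disjoint, and suppose their optimal prices are all at least cost. With gross complements, charging both sets of prices together gives $\Pi^*(S\cup T)\ge\Pi^*(S)+\Pi^*(T)$. For $n\ge3$, this superadditivity does not follow from \Com. It is an additional restriction if below-cost pricing is banned or all costs are zero.
\end{rem}

\begin{rem}
A footnote in Section 3.1 of \citet{ide} states that gross complementarity implies $\partial P_i/\partial q_j\ge0$ for $i\ne j$, where $P$ is inverse demand. That would force superadditivity, since one could add the optimal quantity vectors of disjoint portfolios. The implication fails for $n\ge3$, however. If $-\partial D/\partial p$ has rows $(8,1,4)$, $(1,8,4)$ and $(4,4,8)$, then it is positive definite with positive entries, yet $\partial P_1/\partial q_2=-1/35$.
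\end{rem}

\subsection{Implications}

\textit{How Large Can the Effect of a Merger Be?---} Proposition \ref{prop:main} reduces this to a question about linear inequalities.

\begin{prop}\label{prop:range}
Fix positive unit costs and merging suppliers $A_1,\dots,A_k$, with $k\ge2$ and union $A$. As demand ranges over regular systems, the set of values of $\rho$ is exactly:
\begin{center}\upshape
\begin{tabular}{lcc}
 & Strict gross substitutes & Strict gross complements\\ \hline
$A=N$ and $n=2$ & $(1,\infty)$ & $(1/2,1)$\\
$A=N$ and $n\ge3$ & $(1,\infty)$ & $(1/k,\infty)$\\
$A\ne N$ & $(1/k,\infty)$ & $(1/k,\infty)$
\end{tabular}
\end{center}
The sets are the same if demand must also be integrable.
\end{prop}

\begin{proof} See Appendix A.2. \end{proof}

The bound $\rho>1/k$ holds for any strictly increasing profit function. So when some product stays outside the merger, knowing that all products are substitutes, or that all are complements, does not narrow the range at all. The second half of Ide's proposition is the statement that, for two single-product suppliers, the last row contains a value below one for substitutes and a value above one for complements.

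\medskip
\noindent\textit{Are Different Mergers Linked?---} Demand relationships might still restrict the effects of several possible mergers jointly. The next result rules out two kinds of joint restriction.

\begin{prop}\label{prop:any}
Fix $n\ge3$ and positive unit costs.
\begin{enumerate}
\item[(i)] Let each supplier own one product, and label each pair of suppliers ``raises,'' ``lowers'' or ``leaves unchanged.'' There are regular integrable demand systems, one with strict gross substitutes and one with strict gross complements, in which the merger of any one pair affects its fees as labelled.
\item[(ii)] Let $g$ be any strictly increasing function on the subsets of $N'=N\setminus\{n\}$ with $g(\emptyset)=0$. There is a constant $C$, and there are regular integrable demand systems, one with strict gross substitutes and one with strict gross complements, in both of which $\Pi^*(S\cup\{n\})=C+g(S)$ for all $S\subseteq N'$.
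\end{enumerate}
\end{prop}

\begin{proof} See Appendix A.3. \end{proof}

By part (ii), one independently owned product is enough to make the two cases indistinguishable upstream. An observer who sees only the fees paid for the other products, even under every possible ownership of those products, cannot tell whether consumers regard the products as substitutes or as complements.

\section{Conclusions}

For a monopoly retailer with regular demand and positive costs, strict gross substitutability implies strict fractional subadditivity of profit and nothing more. Strict gross complementarity implies only strict monotonicity and a comparison with stand-alone profits. With efficient Nash-in-Nash bargaining, these restrictions determine the sign of a merger's effect in just two situations: when there are two products, and when the products are substitutes and the merger includes all of them.

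In other situations a prediction needs more information about demand. The results describe what is possible and do not say what is typical. The demand systems I construct involve very heterogeneous consumers, and I do not claim that the retailer's objective is concave. It remains open which further restrictions follow from concavity or from bounded heterogeneity, and what the corresponding characterisation is under linear wholesale contracts, where mergers also affect consumers.

\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}

The proof consists of four lemmas. The first proves necessity, the next two give approximate constructions, and the last makes them regular and exact.

\begin{lem}
For a regular demand system, $\Pi^*$ satisfies \Sub{} under strict gross substitutes and \Com{} under strict gross complements.
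\end{lem}

\begin{proof}
Write $f=\Pi^*$. If $T\subsetneq S$, then $p^T$ is feasible for $S$ and differs from $p^S$. By uniqueness, $f(T)<f(S)$.

Consider substitutes and a nonempty $S$. Then $p^S_i>c_i$ for all $i\in S$. Otherwise, raising every price with a nonpositive margin to its choke level would not reduce profit, contradicting uniqueness. Let $a_i^S=(p_i^S-c_i)D_i(p^S)$, so that $a^S(S)=f(S)$, and take a nonempty $T\ne S$. If $T\supsetneq S$ or $T\cap S=\emptyset$, strict monotonicity gives $a^S(T)<f(T)$. In the remaining case, raising the prices in $S\setminus T$ to their choke levels strictly raises the demand for each product in $S\cap T$. Hence $a^S(T)<f(S\cap T)\le f(T)$.

Consider complements and $|S|\ge2$. Each stand-alone price $p_i^{\{i\}}$ exceeds $c_i$, because $f(\{i\})>0$. If the retailer charges these prices for all $i\in S$ together, it sells strictly more of each product than it would alone. Hence $f(S)>\sum_{i\in S}f(\{i\})$.
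\end{proof}

For sufficiency, note first that \Sub, like \Com, makes $f$ strictly increasing. Indeed, for nonempty $T$ we have $f(T)>a^S(T)\ge0$ for any other nonempty $S$, and $a^S(T)=f(S)$ when $S\subsetneq T$. Also, it suffices to treat $c_i=1$ for all $i$: if $V$ works for these costs, then $V(p_1/c_1,\dots,p_n/c_n)$ works for the costs $c$. I therefore use the margins $m_i=p_i-1$ as variables. In the rest of this subsection, $S$ and $T$ are nonempty and $F=2\sum_Tf(T)$.

Let $\sigma=-1$ for substitutes and $\sigma=1$ for complements, and let $\Omega=(-2,\infty)^n$. A \emph{surplus function with threshold $H$} is a convex Lipschitz function $V:\Omega\to\R$ such that $\sigma V$ is supermodular and, for each $i$, $V$ does not depend on $m_i$ in the region $m_i>H$. The profit it generates is
\[
R_V(m)=-m\cdot\nabla V(m),
\]
which is defined almost everywhere and is linear in $V$. Let $\Omega_S=\{m\in\Omega: m_j>H\text{ for all }j\notin S\}$.

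\begin{defn}
The function $f$ is \emph{$\sigma$-approximable} if there is $\tau\in(0,1)$ with the following property. For each $\varepsilon>0$ there exist
\begin{itemize}
\item a number $H\ge1$ and surplus functions $V^0$ and $(V^T)_T$ with threshold $H$, and
\item for each $S$, a point $m^S$ with $m_i^S\in[-1/2,H]$ for $i\in S$ and $m_j^S=H+1$ for $j\notin S$, together with an open neighbourhood $O_S\subseteq\Omega_S$ of it,
\end{itemize}
such that for every $\theta=(\theta_T)_T$ in $\Theta=[1-\tau,1+\tau]^{2^n-1}$ and every $S$, the function $V_\theta=V^0+\sum_T\theta_TV^T$ satisfies
\begin{align}
R_{V_\theta}&\le\theta_Sf(S)+\varepsilon\quad\text{almost everywhere on }\Omega_S,\label{eq:up}\\
R_{V_\theta}&\ge\theta_Sf(S)-\varepsilon\quad\text{almost everywhere on }O_S.\label{eq:low}
\end{align}
\end{defn}

\begin{lem}
If $f$ satisfies \Sub, it is $(-1)$-approximable.
\end{lem}

\begin{proof}
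Since the inequalities in \Sub{} are strict, there is $\tau\in(0,1)$ such that
\begin{equation}\label{eq:tauS}
\theta_Ta^T(S)\le\theta_Sf(S)\quad\text{for all }S,\ T\text{ and }\theta\in\Theta.
\end{equation}

\textit{Construction.---} List the nonempty sets as $T_1,\dots,T_{2^n-1}$. Fix $\delta\in(0,1/2)$, and let $L_k=e^{2k/\delta}$ for $k\ge0$ and $H=L_{2^n-1}$. For $1\le k\le 2^n-1$ and $i\in T_k$, define
\[
h_k(t)=\delta\int_{\min\{t,L_k\}}^{L_k}\frac{dy}{\max\{y,L_{k-1}\}},
\qquad
v_{k,i}(m)=\max\Big\{1-\frac{m_i}{L_k},\,h_k(m_1),\dots,h_k(m_n)\Big\}.
\]
The function $h_k$ is nonnegative, nonincreasing, convex and Lipschitz. It vanishes for $t\ge L_k$, and it satisfies $h_k(L_{k-1})=2$ and $-th_k'(t)\le\delta$ for $t\ne L_k$.

Hence $v=v_{k,i}$ is convex and Lipschitz, and it does not depend on a coordinate that exceeds $H$. It has the form $\max_jg_j(m_j)$ with each $g_j$ nonincreasing. Therefore $v(m\wedge m')=\max\{v(m),v(m')\}$ and $v(m\vee m')\le\min\{v(m),v(m')\}$, so $v$ is submodular. Set
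\[
V^0=0,\qquad V^{T_k}=\sum_{i\in T_k}a_i^{T_k}v_{k,i}.
\]
Thus $V_\theta$ describes consumers of types $(k,i)$, with masses $\theta_{T_k}a_i^{T_k}$ that sum to at most $F$.

\textit{Upper bound.---} At almost every $m\in\Omega_S$, each $v_{k,i}$ and each term in its definition is differentiable. The gradient of $v_{k,i}$ is then the gradient of any term attaining the maximum. If some $h_k(m_j)$ attains it, type $(k,i)$ yields a profit of at most $\delta$.

So suppose type $(k,i)$ yields more than $\delta$. Then the first term attains the maximum, the profit is $m_i/L_k$, and $0<m_i\le L_k$. In particular $i\in S$ and the profit is at most one. Moreover $h_k(m_j)<1$ for all $j$, so $m_j>L_{k-1}$ for all $j$. Thus $\min_jm_j\in(L_{k-1},L_k]$, which can hold for only one $k$. By (\ref{eq:tauS}),
\[
R_{V_\theta}(m)\le\max_k\theta_{T_k}a^{T_k}(S)+\delta F\le\theta_Sf(S)+\delta F.
\]

\textit{Lower bound.---} For $S=T_k$, let $m_i^S=(1-\delta)L_k$ for $i\in S$. At $m^S$, the first term of $v_{k,i}$ equals $\delta$, while the others are at most $\delta\ln(1/(1-\delta))<\delta$. So on a small neighbourhood of $m^S$, each type $(k,i)$ yields at least $1-2\delta$. All other types yield nonnegative profit there, since all margins are positive. Hence $R_{V_\theta}\ge\theta_Sf(S)-2\delta F$. Choosing $\delta$ with $2\delta F\le\varepsilon$ gives (\ref{eq:up}) and (\ref{eq:low}).
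\end{proof}

\begin{lem}
If $f$ satisfies \Com, it is $1$-approximable.
\end{lem}

\begin{proof}
Since the inequalities in \Com{} are strict, there is $\tau\in(0,1)$ such that, for all $\theta\in\Theta$ and all $S$,
\begin{equation}\label{eq:tauC}
\theta_Tf(T)\le\theta_Sf(S)\ \text{ for }T\subseteq S,
\qquad
\sum_{i\in S}\theta_{\{i\}}f(\{i\})\le\theta_Sf(S).
\end{equation}

\textit{Construction.---} A consumer with basket $w\in\R^n_+$ and net value $v$ has surplus $\max\{0,v-w\cdot m\}$. This function is convex and Lipschitz. It is supermodular because it is a convex function of $w\cdot m$ and $w\ge0$. The consumer yields the profit $w\cdot m$ if $w\cdot m<v$, and zero if $w\cdot m>v$. I ignore ties, which occur on a null set.

Fix an integer $J\ge2$, and let $\delta=1/J$, $M=1+2/\delta$ and $L=2n/\delta$. Write $e_i$ for the $i$th unit vector, $\mathbf 1_T=\sum_{i\in T}e_i$, and $\ell(T)=\min T$. Given numbers $\lambda_2,\dots,\lambda_n\in(0,1/2]$, to be chosen below, there are three kinds of consumers.
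\begin{itemize}
\item \emph{Group $\{i\}$}, for each $i$. It has mass $\theta_{\{i\}}f(\{i\})$, net value $1$ and basket $e_i/L$.
\item \emph{Group $T$}, for $|T|=k\ge2$. It has mass $\theta_Tf(T)$ and net value $1$, and it is divided equally among the $J$ baskets
\[
w^{T,r}=\frac{M^r\mathbf 1_T-e_{\ell(T)}}{\lambda_k},\qquad r=1,\dots,J.
\]
\item \emph{Cherry-pickers $(T,j)$}, for $|T|=k\ge2$ and $j\notin T$. They have mass $F$, net value $0$ and basket
\[
\mathbf 1_{T\cup\{j\}}+\frac{2(L+2)}{\delta\lambda_k}\,e_{\ell(T)}.
\]
\end{itemize}
Say that the baskets of group $T$ and of the cherry-pickers $(T,j)$ have \emph{rank} $|T|$. Baskets of rank below $k$ do not involve $\lambda_k,\dots,\lambda_n$. So I can choose $\lambda_2,\dots,\lambda_n$ in turn such that
\begin{equation}\label{eq:lambda}
\lambda_k\|w\|_1<\delta\quad\text{for every basket $w$ of rank below }k.
\end{equation}
Margins in $\Omega$ are bounded below. So I can then choose $H\ge L$ such that $w\cdot m>1$ for every basket $w$ and every $m\in\Omega$ for which some $j$ has both $w_j>0$ and $m_j>H$.

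Let $V^0$ be the total surplus of the cherry-pickers, and let $\theta_TV^T$ be that of group $T$. These are surplus functions with threshold $H$. The groups have total mass at most $F$. All consumers together have mass at most $F'=(1+n2^n)F$, which does not depend on $\delta$.

\textit{Upper bound.---} Fix $m\in\Omega_S$. Each member of a group yields at most one, and cherry-pickers yield at most zero. Call $T$, with $|T|=k\ge2$, \emph{active} if $w^{T,r}\cdot m\in(\delta,1)$ for at least two values of $r$. If such a $T$ is not active, group $T$ yields at most $\delta+1/J=2\delta$ per unit of mass.

Suppose $T$ is active, with indices $r<r'$. Let $s=\sum_{i\in T}m_i/\lambda_k$ and $y=-m_{\ell(T)}/\lambda_k$. Both $M^rs+y$ and $M^{r'}s+y$ lie in $(\delta,1)$. Subtracting gives $M^r|s|<1/(M-1)=\delta/2$, and hence $y>\delta/2$. Since all margins exceed $-2$, it follows that
\begin{equation}\label{eq:active}
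m_{\ell(T)}<-\frac{\delta\lambda_k}{2},\qquad
\sum_{i\in T}m_i<1,\qquad
m_i<2n=\delta L\ \text{ for all }i\in T.
\end{equation}
In particular $T\subseteq S$. There are three cases.

First, suppose no set is active. Groups $\{j\}$ with $j\notin S$ do not buy, so profit is at most $\sum_{i\in S}\theta_{\{i\}}f(\{i\})+2\delta F$.

Second, suppose some $T$ is active and $m_j<L$ for some $j\notin T$. By (\ref{eq:active}), the total margin on the basket of the cherry-pickers $(T,j)$ is below $1+L-(L+2)=-1$. They buy, and the retailer loses more than $F$ on them. Total profit is negative.

Third, suppose some $T$ is active and the second case does not apply. By (\ref{eq:active}), every active set equals $\{j:m_j<L\}$, so $T$ is the only one. Groups $\{j\}$ with $j\notin T$ do not buy, and groups $\{i\}$ with $i\in T$ yield less than $\delta$ per unit of mass. Profit is at most $\theta_Tf(T)+2\delta F$.

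In all three cases, (\ref{eq:tauC}) gives $R_{V_\theta}(m)\le\theta_Sf(S)+2\delta F$.

\textit{Lower bound.---} If $S=\{i\}$, let $m_i^S=(1-\delta)L$. Near $m^S$, only group $\{i\}$ buys, and it yields at least $1-2\delta$ per unit of mass.

If $|S|=k\ge2$, give product $\ell(S)$ the margin $-(1-\delta)\lambda_k$, one other product of $S$ the margin $(1-\delta)\lambda_k$, and the rest of $S$ the margin zero. Then $w^{S,r}\cdot m^S=1-\delta$ for every $r$. Any other basket either contains a product outside $S$, and is not bought on $\Omega_S$, or is supported in $S$ and has rank below $k$. In the latter case $|w\cdot m^S|<\delta$ by (\ref{eq:lambda}). So near $m^S$, group $S$ yields at least $1-2\delta$ per unit of mass, and everyone else yields at least $-\delta$.

Either way, $R_{V_\theta}\ge\theta_Sf(S)-2\delta F'$ on a neighbourhood of $m^S$ that does not depend on $\theta$. Choosing $J$ with $2\delta F'\le\varepsilon$ gives (\ref{eq:up}) and (\ref{eq:low}).
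\end{proof}

\begin{lem}
If $f$ is strictly increasing and $\sigma$-approximable, then $f=\Pi^*$ for a regular integrable demand system, which has strict gross substitutes if $\sigma=-1$ and strict gross complements if $\sigma=1$.
\end{lem}

\begin{proof}
Apply the definition with $\varepsilon>0$ such that $3\varepsilon\le\tau\min_Sf(S)$. Let $B=[-1,H+1]^n$, which corresponds to prices between $0$ and $\bar p_i=H+2$. Write $x_i=H+1-m_i$ for the distance to the choke price, and let $B_S=\{m\in B:x_j=0\text{ for all }j\notin S\}$. All derivatives below are with respect to $m$.

\textit{Step 1: Smoothing.---} Let $\phi$ be a $C^\infty$ probability density supported in $\{\|z\|_\infty<s\}$, where $s<1/2$. Define $\tilde V_\theta(m)=\int V_\theta(m+z)\phi(z)\,dz$ on a neighbourhood of $B$. This function is $C^\infty$ and convex. It satisfies $\sigma\partial_{ij}\tilde V_\theta\ge0$ for $i\ne j$, and $\partial_i\tilde V_\theta=0$ where $x_i=0$. Moreover,
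\[
R_{\tilde V_\theta}(m)=\int\big[R_{V_\theta}(m+z)+z\cdot\nabla V_\theta(m+z)\big]\phi(z)\,dz.
\]
The gradients $\nabla V_\theta$ are bounded uniformly in $\theta$. So for small $s$, (\ref{eq:up}) and (\ref{eq:low}) imply that, for all $\theta$ and $S$, the profit $R_{\tilde V_\theta}$ is at most $\theta_Sf(S)+2\varepsilon$ on $B_S$ and at least $\theta_Sf(S)-2\varepsilon$ at $m^S$.

\textit{Step 2: Strictness.---} Let $Q=\sum_ix_i^2+\sigma\kappa\sum_{i<j}x_i^2x_j^2$, with $\kappa>0$ small enough that $Q$ has a positive definite Hessian on $B$. Choose $\eta>0$ with $\eta|R_Q|\le\varepsilon$ on $B$. Let $\psi$ be a $C^\infty$, convex, nonincreasing function that vanishes on $[-1/2,\infty)$ and has $\psi'(-1)=-1$. Take $K>2f(N)+3\varepsilon$ and set
\[
U_\theta=\tilde V_\theta+\eta Q+K\sum_i\psi(m_i).
\]
On $B$, the Hessian of $U_\theta$ is positive definite, and
\begin{equation}\label{eq:strict}
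\partial_iU_\theta=0\ \text{ where }x_i=0,\qquad
\sigma\partial_{ij}U_\theta\ge4\eta\kappa\,x_ix_j\ \text{ for }i\ne j.
\end{equation}
The contribution of the last term of $U_\theta$ to profit is never positive. It is zero at each $m^S$, and it is at most $-K$ if some $m_i=-1$. Therefore $R_{U_\theta}<0$ whenever some $m_i=-1$, and $\Pi_\theta(S)=\max_{B_S}R_{U_\theta}$ satisfies
\begin{equation}\label{eq:close}
|\Pi_\theta(S)-\theta_Sf(S)|\le3\varepsilon\le\tau f(S).
\end{equation}

\textit{Step 3: Exactness.---} The map $\theta\mapsto\big(1+\theta_S-\Pi_\theta(S)/f(S)\big)_S$ is continuous, and by (\ref{eq:close}) it sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point $\theta$. At this point $\Pi_\theta(S)=f(S)$ for every $S$. Write $U=U_\theta$.

\textit{Step 4: Uniqueness.---} Let $Z_S$ be the compact set of maximisers of $R_U$ on $B_S$, and let $m_S$ denote the subvector $(m_i)_{i\in S}$. Since $f(S)>0$, each $m\in Z_S$ has $m_S\ne0$ and $m_i>-1$ for all $i$. Since $f(S\setminus\{i\})<f(S)$, it also has $x_i>0$ for $i\in S$. By compactness, there is $d>0$ such that $x_i>d$ for all $S$, all $m\in Z_S$ and all $i\in S$.

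Select a point $z^S\in Z_S$ for each $S$. Let $\chi_S$ be a $C^\infty$ function on $\R^S$ that equals one near the projection of $Z_S$ and has compact support in the open set $\{m_S\ne0,\ x_i>d\text{ for all }i\in S\}$. Let $\zeta$ be a $C^\infty$ function that equals one on $(-\infty,d/2]$ and zero on $[d,\infty)$. With $\|\cdot\|$ the Euclidean norm, define
\[
W(m)=\sum_S\chi_S(m_S)\Big(\prod_{j\notin S}\zeta(x_j)\Big)\Big[\tfrac12\|m_S\|^2-2\,m_S\cdot z^S_S+\|z_S^S\|^2\ln\|m_S\|\Big],
\]
where each summand is taken to be zero off the support of $\chi_S$. Then $W$ is $C^\infty$, and $\partial_iW=0$ wherever $x_i<d/2$.

Near $Z_S$, the summand for any $T\ne S$ vanishes. Indeed, $\zeta(x_i)=0$ there if $i\in S\setminus T$, and $\chi_T=0$ there if $T\setminus S\ne\emptyset$. So on an open neighbourhood of $Z_S$, the function $W$ equals the bracket for $S$, and
\[
R_W(m)=-\big(\|m_S\|^2-2\,m_S\cdot z_S^S+\|z_S^S\|^2\big)=-\|m_S-z_S^S\|^2.
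\]
On the rest of $B_S$, which is compact, $R_U$ is below $f(S)$ and bounded away from it. Hence, for all small $\gamma>0$, the function $V=U+\gamma W$ has $\max_{B_S}R_V=f(S)$ for every $S$, and $z^S$ is the only maximiser.

It remains to check the properties of $D=-\nabla V$. For small $\gamma$, the Hessian of $V$ is positive definite on $B$. So $D$ is one-to-one and $\partial D_i/\partial p_i<0$. Also $D_i=0$ where $x_i=0$, so $D_i>0$ where $x_i>0$. Finally, let $i\ne j$. The derivative $\partial_{ij}W$ is bounded on $B$ and vanishes unless $x_i,x_j\ge d/2$, in which case $\sigma\partial_{ij}U\ge\eta\kappa d^2$ by (\ref{eq:strict}). So for small $\gamma$ we have $\sigma\partial_{ij}V>0$ whenever $x_i,x_j>0$. Since $\partial D_i/\partial p_j=-\partial_{ij}V$, the cross-price effects have the required strict sign.
\end{proof}

The four lemmas together prove Proposition \ref{prop:main}.

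\subsection{Proof of Proposition \ref{prop:range}}

By Proposition \ref{prop:main}, it suffices to find the range of (\ref{eq:rho}) over the functions $f$ that satisfy \Sub, and over those that satisfy \Com.

\textit{Bounds.---} By strict monotonicity, each of the $k$ terms in the denominator is positive and smaller than the numerator. Hence $\rho>1/k$. Under \Sub{} with $A=N$, we have $f(N)-f(N\setminus A_j)<a^N(A_j)$. Summing over $j$ gives $\rho>1$. Under \Com{} with $n=2$, the denominator $2f(N)-f(\{1\})-f(\{2\})$ exceeds $f(N)$, so $\rho<1$.

\textit{Attainment.---} Each class of functions is convex, and $\rho$ is continuous on it, so each range is an interval. It remains to approach the endpoints. For nonempty $S$, let
\begin{equation}\label{eq:base}
f_{\mathrm{sub}}(S)=|S|+1,\qquad f_{\mathrm{com}}(S)=2|S|-1,
\end{equation}
and let both functions vanish at $\emptyset$. The first satisfies \Sub, with $a_i^S=1+1/|S|$ for $i\in S$. The second satisfies \Com. If $g$ is a maximum of nonnegative additive functions, then $g+\epsilon f_{\mathrm{sub}}$ satisfies \Sub{} for all $\epsilon>0$. To see this, add to $\epsilon a^S$ the restriction to $S$ of an additive function that attains $g(S)$. Likewise, if $g(\emptyset)=0$ and $g$ satisfies \Com{} with weak inequalities, then $g+\epsilon f_{\mathrm{com}}$ satisfies \Com. I now choose $g$ and let $\epsilon\to0$.

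For substitutes, let $g(S)=\max_{i\in A}|S\cap\{i\}|$. This gives numerator one and denominator zero, so $\rho\to\infty$. The choice $g(S)=|S|$ gives $\rho\to1$. If $A\ne N$, pick $o\notin A$ and a set $I$ consisting of one product from each $A_j$, and let
\[
g(S)=\max\big\{|S\cap I|,\ (k-1)|S\cap\{o\}|\big\}.
\]
Then $g(N)=k$ and $g(N\setminus A_j)=g(N\setminus A)=k-1$, so $\rho\to1/k$.

For complements, let $g(N)=1$ and $g=0$ elsewhere. This gives $\rho\to1/k$. The choice $g(S)=|S|$ gives $\rho\to1$. If $n\ge3$, let $g(S)=1$ if $S\supseteq N\setminus A_j$ for some $j$, and $g(S)=0$ otherwise. Two disjoint subsets of $N$ cannot both have $n-1$ elements, so at most one singleton has $g=1$. As $g$ is nondecreasing, it satisfies \Com{} with weak inequalities. It gives numerator one and denominator zero, so $\rho\to\infty$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:any}}

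By Proposition \ref{prop:main}, it suffices to construct suitable functions that satisfy \Sub{} and \Com, respectively.

\textit{Part (i).---} The merger of $i$ and $j$ changes their fees by $1-\beta$ times
\[
f(N\setminus\{i\})+f(N\setminus\{j\})-f(N)-f(N\setminus\{i,j\}).
\]
Since $n\ge3$, this expression is zero for both functions in (\ref{eq:base}). Both conditions survive small changes in the values of $f$ at nonempty sets (for \Sub, rescale each $a^S$). The value $f(N\setminus\{i,j\})$ appears only in the expression for the pair $\{i,j\}$. Lowering it slightly, raising it slightly or leaving it alone therefore produces the desired sign for each pair.

\textit{Part (ii).---} Take $G>g(N')$ and $C=n^2G$, and set $f(S\cup\{n\})=C+g(S)$. Here and below, $S$ and $T$ are subsets of $N'$.

For complements, set $f(S)=\epsilon|S|^2$, where $0<\epsilon n^2<\min_{S\ne\emptyset}g(S)$. Then $f$ is strictly increasing. Moreover, $f(S)>\epsilon|S|$ for $|S|\ge2$, and $f(S\cup\{n\})>C+\epsilon|S|$ for $S\ne\emptyset$. So \Com{} holds.

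For substitutes, set $f(S)=nG\sqrt{|S|}$. For a nonempty portfolio $S$, assign $nG/\sqrt{|S|}$ to each of its products. A nonempty $T\ne S$ is then assigned less than $f(T)$, because $|S\cap T|<\sqrt{|S||T|}$. A set containing $n$ is assigned at most $nG\sqrt{|S|}<C$.

For a portfolio $S\cup\{n\}$, assign $G$ to each product of $S$, and assign $C+g(S)-G|S|>0$ to product $n$. A nonempty $T$ is then assigned at most $G|T|<f(T)$. A set $T\cup\{n\}$ with $T\ne S$ is assigned $C+g(S)-G|S\setminus T|$. This is below $C$ if $S\not\subseteq T$, and below $C+g(T)$ if $S\subsetneq T$. So \Sub{} holds. \hfill$\square$

\end{document}
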